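\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sn}{sn}

\title{An Elementary Proof of the Zolotarev Recursion\\ for the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gawlik showed that the best real rational approximants of $\sqrt z$ of types $(m,m-1)$ and $(m,m)$, in relative error on a positive interval, obey a recursion. We prove this theorem from first principles, without elliptic functions, conformal maps, or the equioscillation theorem. The argument shows that an odd rational function, positive on the interval, minimizes the ratio of its maximum to its minimum exactly when it has full degree and the interval is the entire preimage of its range. Both conditions pass to compositions. Together with one classical conformal map, the criterion also yields Gawlik's exact-arithmetic error bound for the square root of a matrix with no nonpositive real eigenvalues, now with an explicit remainder and at every step of the iteration.
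\end{abstract}

\section{Introduction}

Newton's method for $\sqrt z$ produces the rational functions
\[
f_{k+1}(z)=\frac12\left(f_k(z)+\frac{z}{f_k(z)}\right),\qquad f_0(z)=1,
\]
whose degrees grow geometrically with $k$. If each step is suitably rescaled, these functions become best approximants of $\sqrt z$, in relative error, on a prescribed positive interval \cite{rutishauser,ninomiya,braess}. Beckermann \cite{beckermann} analyzed the resulting matrix iteration. Gawlik \cite{gawlik} then showed that the same thing happens at every order: a recursion built from best approximants of type $(m,m-1)$ or $(m,m)$ generates best approximants of ever higher degree. This is the theorem behind the \emph{Zolotarev iterations} for the matrix square root, and our purpose is to give a simpler proof of it.

We know of three earlier routes to the theorem. The one in \cite{gawlik} starts from Zolotarev's solution in elliptic functions \cite{zolotarev,akhiezer56} and invokes the composition law of Nakatsukasa and Freund \cite{nf} for approximants of the sign function. A second route defines Zolotarev's functions by conformal maps of rectangles or by lattices, as Bogatyrev does \cite{bogatyrev}; see also \cite{ngwang,ngtsang,gn}. Composition is then immediate, but the functions so defined must still be shown to be rational and optimal. The third route, in Gawlik's work on $p$th roots \cite{gawlikp}, needs no explicit formulas. It uses the equioscillation theorem for rational functions with defect, a separate lemma on the exact type and endpoint behavior of the approximants, and a count of extreme points at each step.

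The proof below replaces this machinery with one observation. Put $s(x)=x/r(x^2)$, so that approximating $\sqrt z$ by $r$ amounts to making the odd function $s$ nearly constant on an interval $E$. Let $c$ be \emph{any} value that $s$ takes on $E$. If some solutions of $s(x)=c$ lie outside $E$, then moving them into $E$ pulls the whole graph of $s$ over $E$ toward the level $c$, and the range shrinks. An optimal $s$ must therefore satisfy
\[
s^{-1}(s(E))=E
\]
on the Riemann sphere. A sign count shows that this identity, together with full degree, is also sufficient. Preimages compose and degrees multiply, so the recursion follows. No limit or small perturbation is involved in moving the solutions, and degenerate approximants need no separate treatment. Existence and uniqueness of the approximants come out along the way.

Several ingredients are classical. Moving zeros toward a set in order to decrease a modulus is Fej\'er's principle \cite{fejer}. The M\"obius transformation to which we apply it is the one linking Zolotarev's third and fourth problems \cite{akhiezer90,bt}, and the sign count is de la Vall\'ee Poussin's argument. Full preimages are a familiar tool for Chebyshev polynomials (see, e.g., \cite{csz}), and for Zolotarev's functions the identity above can be read off from their conformal description. The step we have not seen elsewhere is the use of Fej\'er's principle at every level $c$, which leads directly from optimality to that identity.

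Section~\ref{sec:results} states the recursion and the error bound for matrices. Section~\ref{sec:proofs} proves them.

\section{Statement of Results}\label{sec:results}

\paragraph{The recursion}
Let $\mathcal R_{m,\ell}$ be the set of real rational functions with numerator degree at most $m$ and denominator degree at most $\ell$. For $\alpha\in(0,1)$ and $\ell\in\{m-1,m\}$, write $r_{m,\ell}(z,\alpha)$ for the minimizer of
\begin{equation}\label{err}
\max_{z\in[\alpha^2,1]}\left|r(z)/\sqrt z-1\right|
\end{equation}
over $\mathcal R_{m,\ell}$. Write $\hat r_{m,\ell}(z,\alpha)$ for its multiple normalized by $\min_{z\in[\alpha^2,1]}\hat r_{m,\ell}(z,\alpha)/\sqrt z=1$. Our first statement is the main theorem of \cite{gawlik}, with its two cases written together.

\begin{theorem}\label{thm:rec}
Let $m\ge1$, $\ell\in\{m-1,m\}$, and $\alpha\in(0,1)$. Define
\begin{align}
f_{k+1}(z)&=f_k(z)\,\hat r_{m,\ell}\left(\frac{z}{f_k(z)^2},\alpha_k\right),& f_0(z)&=1,\label{recf}\\
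\alpha_{k+1}&=\frac{\alpha_k}{\hat r_{m,\ell}(\alpha_k^2,\alpha_k)},& \alpha_0&=\alpha.\label{reca}
\end{align}
Then for all $k\ge1$,
\[
f_k(z)=\hat r_{m_k,\ell_k}(z,\alpha)=\frac{1+\alpha_k}{2\alpha_k}\,r_{m_k,\ell_k}(z,\alpha),
\]
where $m_k=\ell_k+1=\frac12(2m)^k$ if $\ell=m-1$, and $m_k=\ell_k=\frac12((2m+1)^k-1)$ if $\ell=m$.
\end{theorem}

\paragraph{The matrix iteration}
For a square matrix $A$, the Zolotarev iteration is
\begin{equation}\label{recX}
X_{k+1}=X_k\,\hat r_{m,\ell}(X_k^{-2}A,\alpha_k),\qquad X_0=I,
\end{equation}
with $\alpha_k$ as in \eqref{reca}. Set $\widetilde X_k=2\alpha_kX_k/(1+\alpha_k)$. A compact set $S$ is \emph{$L$-spectral} for $A$ if $\|f(A)\|_2\le L\max_S|f|$ whenever $f$ is analytic near $S$. The rate of convergence is expressed through
\[
\varphi(z,\alpha)=\exp\left(\frac{\pi\sn^{-1}(\sqrt z/\alpha;\alpha)}{K(\alpha')}\right),\qquad
\rho(\alpha)=\exp\left(\frac{\pi K(\alpha)}{K(\alpha')}\right),
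\]
where $\sn$ is Jacobi's elliptic sine, $K$ is the complete elliptic integral of the first kind, and $\alpha'=\sqrt{1-\alpha^2}$.

\begin{theorem}\label{thm:conv}
Let $m,\ell,\alpha$ be as in Theorem~\ref{thm:rec}, and put $p=m+\ell+1$. Suppose that $A$ has no nonpositive real eigenvalues and that $S\subset\mathbb C\setminus(-\infty,0]$ is $L$-spectral for $A$. Then $\gamma=\min_{z\in S}|\varphi(z,\alpha)|>1$, and for all $k\ge1$,
\begin{equation}\label{bound}
\|\widetilde X_kA^{-1/2}-I\|_2\le 4L\gamma^{-p^k}+\frac{8L\gamma^{-2p^k}}{1-\gamma^{-p^k}}.
\end{equation}
If $S\subseteq[\alpha^2,1]$, then $\gamma=\rho(\alpha)$ and the last term can be omitted.
\end{theorem}

The convergence theorem in \cite{gawlik} has the remainder $O(\gamma^{-2p^k})$ and is stated for those $k$ with $\max\{2\gamma^{-2p^k},4\rho(\alpha)^{-2p^k}\}<1$. For such $k$ the last term of \eqref{bound} is at most $28L\gamma^{-2p^k}$, so that theorem is included in Theorem~\ref{thm:conv}. Taking $S$ to be the spectrum and $L=1$ recovers its corollary as well.

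\begin{corollary}
If $A$ is Hermitian with spectrum in $[\alpha^2,1]$, then $\|\widetilde X_kA^{-1/2}-I\|_2\le4\rho(\alpha)^{-p^k}$ for all $k\ge1$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Background}

\paragraph{Odd rational functions}
Fix $n\ge1$ and $E=[\alpha,1]$. Let $\mathcal S_n$ consist of the odd real rational functions of degree at most $n$ that are finite and positive on $E$. Such a function is not constant, so $s(E)$ is an interval of positive length. We call $s$ \emph{optimal} if it minimizes
\[
\sigma(s)=\max_Es\Big/\min_Es
\]
over $\mathcal S_n$. Neither $\mathcal S_n$ nor $\sigma$ is affected by positive scaling or by $s\mapsto1/s$.

An odd rational function takes the value $0$ or $\infty$ at each of the points $0$ and $\infty$. Hence, for $s\in\mathcal S_n$ and $c>0$, the solutions $a_1,\dots,a_d$ of $s(x)=c$, listed with multiplicity, are finite and nonzero. Here $d=\deg s$. The solutions of $s(x)=-c$ are the points $-a_j$, and none of these lies in $E$. Comparing zeros, poles, and values at $0$ gives
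\begin{equation}\label{factor}
\frac{c-s(x)}{c+s(x)}=\pm\prod_{j=1}^d g_{a_j}(x),\qquad g_a(x)=\frac{a-x}{a+x},
\end{equation}
with the plus sign when $s(0)=0$. Conversely, for $b=(b_1,\dots,b_n)\in E^n$, put
\[
B_b=\prod_{j=1}^ng_{b_j},\qquad t_b=\frac{1-B_b}{1+B_b}.
\]
Since $B_b(-x)=1/B_b(x)$ and $|B_b|<1$ on $E$, we have $t_b\in\mathcal S_n$.

\paragraph{A conformal map}
The following classical facts \cite[pp.~138--140]{akhiezer90} are needed only for Theorem~\ref{thm:conv}, whose statement involves them. The function
\[
\Psi_\alpha(w)=\alpha\sn\bigl(K(\alpha')\log(w)/\pi;\alpha\bigr)
\]
maps the annulus $1<|w|<\rho(\alpha)$ conformally onto $\Omega_\alpha=\{\Re x>0\}\setminus[\alpha,1]$, and its inverse is $x\mapsto\varphi(x^2,\alpha)$. It is continuous on the closed annulus as a map into the sphere. It sends the inner circle bijectively onto $i\mathbb R\cup\{\infty\}$ and the outer circle onto $[\alpha,1]$, with
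\[
\Psi_\alpha(1)=0,\qquad \Psi_\alpha(\rho(\alpha))=\alpha,\qquad \Psi_\alpha(-\rho(\alpha))=1.
\]
In particular, $|\varphi(\cdot,\alpha)|$ is continuous and greater than $1$ on $\mathbb C\setminus(-\infty,0]$, and it equals $\rho(\alpha)$ on $[\alpha^2,1]$.

\subsection{Proofs}

\paragraph{Proof of Theorem~\ref{thm:rec}}
We begin with the observation described in the introduction.

\begin{lemma}\label{lem:move}
Let $s\in\mathcal S_n$ and $c\in s(E)$. If $s(x)=c$ has fewer than $n$ solutions in $E$, counted with multiplicity, then $\sigma(t_b)<\sigma(s)$ for some $b\in E^n$.
\end{lemma}

\begin{proof}
With $a_j$ as in \eqref{factor}, let $b_j$ be the point of $E$ nearest to $|a_j|$ for $j\le d$, and let $b_j=1$ for $d<j\le n$. For $x\in E$,
\[
|g_a(x)|^2=\frac{1-u}{1+u},\qquad u=\frac{2x\Re a}{x^2+|a|^2}.
\]
The quantity $u$ increases when $a$ is replaced by $|a|$, and again when a positive $a$ is moved toward $x$. Thus $|g_{b_j}|<|g_{a_j}|$ on $E$ if $a_j\notin E$, while $g_{b_j}=g_{a_j}$ if $a_j\in E$. Also $|g_1|<1$ on $E$. By hypothesis at least one factor has been changed or added, so the real rational function $\theta=B_b/\prod_{j\le d}g_{a_j}$ satisfies $|\theta|<1$ on $E$.

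Moreover, $\theta$ does not change sign on $E$. Indeed, its zeros in $E$ are the changed or added points $b_j$. The added ones are endpoints of $E$. So are those that come from a real $a_j\notin E$, because $-a_j\notin E$ as well. The others come from conjugate pairs and hence occur in equal pairs.

It follows that one of the two functions $t=c\,t_b^{\pm1}$ satisfies
\[
\frac{c-t}{c+t}=|\theta|\,\frac{c-s}{c+s}\qquad\text{on }E.
\]
The map $y\mapsto(c-y)/(c+y)$ is strictly decreasing for $y>0$ and vanishes at $c$. So $t(x)$ lies between $c$ and $s(x)$, and it differs from $s(x)$ unless $s(x)=c$. Therefore $t(E)$ is contained in $s(E)$ and omits any endpoint of $s(E)$ other than $c$. Hence $\sigma(t_b)=\sigma(t)<\sigma(s)$.
\end{proof}

\begin{lemma}\label{lem:crit}
An optimal function exists, and it is unique up to scaling and taking the reciprocal. A function $s\in\mathcal S_n$ is optimal if and only if
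\begin{equation}\label{crit}
\deg s=n\quad\text{and}\quad s^{-1}(s(E))=E,
\end{equation}
the preimage being taken in $\mathbb C\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Given $s\in\mathcal S_n$ and $c\in s(E)$, either Lemma~\ref{lem:move} applies or \eqref{factor} shows that $s=c\,t_b^{\pm1}$ with $b\in E^n$. The minimum of the continuous function $b\mapsto\sigma(t_b)$ on the cube $E^n$ is therefore the minimum of $\sigma$ on $\mathcal S_n$. If $s$ is optimal, then by Lemma~\ref{lem:move} it takes each value in $s(E)$ at least $n$ times on $E$. Since $\deg s\le n$, this is \eqref{crit}.

Conversely, suppose that $s$ satisfies \eqref{crit} and that $t\in\mathcal S_n$ has $\sigma(t)\le\sigma(s)$. After taking reciprocals if necessary and rescaling $t$, we may assume that $s(0)=t(0)=0$ and $t(E)\subseteq J:=s(E)$. Both optimality and uniqueness will follow once we show that $t=s$.

The numerator of $s'$ is even and has degree at most $2n-2$. Its zeros therefore cut $E$ into at most $n$ intervals, on each of which $s$ is strictly monotone. By \eqref{crit}, all but finitely many values in $J$ are taken at $n$ distinct points of $E$. So there are exactly $n$ intervals, and each is mapped onto $J$. At their endpoints $x_0<\dots<x_n$, the difference $s-t$ is thus alternately $\ge0$ and $\le0$.

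Now $s-t=xW(x^2)/D(x)$, where $D$ is the product of the reduced denominators of $s$ and $t$, which are even and have no zeros in $E$. The numerator has degree at most $2n$, so $\deg W\le n-1$. Lagrange interpolation gives
\[
\sum_{j=0}^n\frac{W(x_j^2)}{\prod_{i\ne j}(x_j^2-x_i^2)}=0.
\]
The terms of this sum are all $\ge0$ or all $\le0$, so they all vanish. Hence $W=0$.
\end{proof}

Let $s_n(x,\alpha)$ be the optimal function with $s_n(0,\alpha)=0$ and maximum $1$ on $E$, and let $[\beta,1]$ be its range on $E$. Note that $s_1(x,\alpha)=x$. By \eqref{factor} with $c=1$ and \eqref{crit}, $s_n=t_b$ for some $b\in E^n$. As $|B_b(x)|<1$ exactly when $\Re x>0$, and $|B_b(x)|>1$ exactly when $\Re x<0$,
\begin{equation}\label{half}
s_n\text{ maps each of }\{\Re x>0\},\ \{\Re x<0\},\text{ and }i\mathbb R\cup\{\infty\}\text{ into itself.}
\end{equation}
In particular $s_n$ is continuous on $[0,\alpha]$. It starts at $0$ and, by \eqref{crit}, first meets $[\beta,1]$ at $x=\alpha$. Thus $\beta=s_n(\alpha,\alpha)$.

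For any $p\ge1$, consider $s_p(s_n(x,\alpha),\beta)$. It is odd, vanishes at $0$, has degree $pn$, and is positive on $E$ with maximum $1$. The preimage of its range on $E$ is $s_n^{-1}([\beta,1])=E$. Lemma~\ref{lem:crit} therefore gives
\begin{equation}\label{comp}
s_p(s_n(x,\alpha),\beta)=s_{pn}(x,\alpha),\qquad\beta=s_n(\alpha,\alpha).
\end{equation}

It remains to translate \eqref{comp} into a statement about $\sqrt z$. Write $r_n$ and $\hat r_n$ for the approximants of type $(\lfloor n/2\rfloor,\lfloor(n-1)/2\rfloor)$. A function $r$ of this type that is not finite and positive on $[\alpha^2,1]$ has error \eqref{err} at least $1$. For every other $r$, the function $s(x)=x/r(x^2)$ lies in $\mathcal S_n$, and each $s\in\mathcal S_n$ with $s(0)=0$ arises in this way. The error is
\[
\max_E|1/s-1|\ge\frac{\sigma(s)-1}{\sigma(s)+1},
\]
with equality exactly when the range of $1/s$ on $E$ is centered at $1$. The right side is less than $1$ and increases with $\sigma(s)$. So $r$ minimizes \eqref{err} exactly when $s$ is optimal and is scaled in this way. In that case $\deg s=n$, which forces $r(0)\ne0$, since otherwise a factor $x$ would cancel. Hence $s(0)=0$, and $s$ is a multiple of $s_n$. As $1/s_n$ has range $[1,1/\beta]$, we conclude that
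\begin{equation}\label{dict}
\hat r_n(x^2,\alpha)=\frac{x}{s_n(x,\alpha)},\qquad r_n(z,\alpha)=\frac{2\beta}{1+\beta}\,\hat r_n(z,\alpha).
\end{equation}

Finally, take $p=m+\ell+1$ and $y_k(x)=x/f_k(x^2)$. By \eqref{dict}, the recursion \eqref{recf}--\eqref{reca} reads
\[
y_{k+1}=s_p(y_k,\alpha_k),\qquad\alpha_{k+1}=s_p(\alpha_k,\alpha_k),\qquad y_0=x,\quad\alpha_0=\alpha.
\]
Induction with \eqref{comp} gives $y_k=s_{p^k}(x,\alpha)$ and $\alpha_k=s_{p^k}(\alpha,\alpha)$. The theorem is now \eqref{dict} with $n=p^k$. \qed

\paragraph{Proof of Theorem~\ref{thm:conv}}
The criterion \eqref{crit} reduces the error estimate to the case of degree one. The reduction uses the known fact that Zolotarev's functions are power maps in annular coordinates; compare \cite{bogatyrev} and \cite[Theorem~6.2]{chiung}.

\begin{lemma}\label{lem:power}
Let $\beta=s_n(\alpha,\alpha)$. Then $\rho(\beta)=\rho(\alpha)^n$, and
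\[
|\varphi(s_n(x,\alpha)^2,\beta)|=|\varphi(x^2,\alpha)|^n\qquad\text{for }\Re x>0.
\]
\end{lemma}

\begin{proof}
By \eqref{crit} and \eqref{half}, $s_n^{-1}(\Omega_\beta)=\Omega_\alpha$. So $h=\Psi_\beta^{-1}\circ s_n\circ\Psi_\alpha$ is an analytic $n$-to-one map between the two annuli. Its modulus tends to $1$ at the inner circle and to $\rho(\beta)$ at the outer circle. By the maximum principle for harmonic functions, $\log|h(w)|=\nu\log|w|$, where $\nu=\log\rho(\beta)/\log\rho(\alpha)>0$. Thus $wh'(w)=\nu h(w)$, and the Laurent series of $h$ consists of a single term of degree $\nu$. Counting preimages gives $\nu=n$. This proves the identity on $\Omega_\alpha$, and it extends to $E$ by continuity.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\beta\in(0,1)$, $\Re y>0$, and $\delta=1/|\varphi(y^2,\beta)|$. Then
\[
\left|\frac{2\beta}{(1+\beta)y}-1\right|\le4\delta+\frac{8\delta^2}{1-\delta}.
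\]
If $y\in[\beta,1]$, the last term can be omitted.
\end{lemma}

\begin{proof}
Put $q=1/\rho(\beta)$ and $G(w)=2\beta/((1+\beta)\Psi_\beta(w))$. We first recover Jacobi's Fourier series for $G$. Since $G$ is real on $|w|=1/q$, reflection in that circle gives
\[
G(w)=\kappa+\sum_{j\ge1}\bigl(\kappa_jw^{-j}+\overline{\kappa_j}\,q^{2j}w^j\bigr),\qquad1<|w|\le1/q,
\]
with $\kappa$ real. On the circle $|w|=R$, the function $\Re G$ is positive and has mean $\kappa$. As $R\downarrow1$, it tends to zero uniformly away from $w=1$. Its Fourier coefficients $\frac12\kappa_j(R^{-j}+q^{2j}R^j)$ therefore all tend to $\kappa$. Hence $\kappa>0$ and $\kappa_j=2\kappa/(1+q^{2j})$.

Let $\varepsilon=(1-\beta)/(1+\beta)$ and $c_j=q^j/(1+q^{2j})$. The values $G(\pm1/q)=1\pm\varepsilon$ give
\begin{equation}\label{evenodd}
1=\kappa+4\kappa\sum_{j\text{ even}}c_j,\qquad\varepsilon=4\kappa\sum_{j\text{ odd}}c_j,
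\end{equation}
where the sums run over $j\ge1$. In particular $\kappa<1$. Write $y=\Psi_\beta(w)$ with $|w|=1/\delta$. Since $q\le\delta$, both $|w^{-j}|$ and $|q^{2j}w^j|$ are at most $\delta^j$, and so is $c_j$. Thus
\[
|G(w)-1|\le|G(w)-\kappa|+(1-\kappa)\le4\sum_{j\ge1}\delta^j+4\sum_{j\text{ even}}\delta^j\le4\delta+\frac{8\delta^2}{1-\delta}.
\]
If $y\in[\beta,1]$, then $\delta=q$ and $|G(w)-1|\le\varepsilon$. Since $c_1\le q$ and $c_{j+1}\le q^{j+1}\le2qc_j$, \eqref{evenodd} gives
\[
\varepsilon\le4q\kappa\Bigl(1+2\sum_{j\text{ even}}c_j\Bigr)\le4q.\qedhere
\]
\end{proof}

Now let $n=p^k$ and $\beta=\alpha_k$. For $z\notin(-\infty,0]$, the number $y=s_n(\sqrt z,\alpha)=\sqrt z/f_k(z)$ has positive real part by \eqref{half}. So $f_k(z)$ is finite and nonzero, and $z/f_k(z)^2\notin(-\infty,0]$. This holds for every $k$, so \eqref{recX} is well defined and $X_k=f_k(A)$. Consequently $\widetilde X_kA^{-1/2}-I=e(A)$, where
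\[
e(z)=\frac{2\beta}{(1+\beta)\,s_n(\sqrt z,\alpha)}-1.
\]
By Lemma~\ref{lem:power}, the bound of Lemma~\ref{lem:one} applies to $|e(z)|$ with $\delta=|\varphi(z,\alpha)|^{-n}$. On $S$ we have $\delta\le\gamma^{-n}$, and $\gamma>1$ because $S$ is compact. If $S\subseteq[\alpha^2,1]$, then $\gamma=\rho(\alpha)$ and $y\in[\beta,1]$, so the last term is absent. The inequality $\|e(A)\|_2\le L\max_S|e|$ finishes the proof. \qed

\paragraph{Remark}
The real estimate $\varepsilon\le4\rho(\alpha)^{-n}$ obtained here is the known one \cite{braess,bt}, which is quoted rather than proved in \cite{gawlik}. It shows that $\alpha_k\to1$. If $A$ has no nonpositive real eigenvalues, then by Cauchy's formula a union of small closed disks about its eigenvalues is $L$-spectral for some $L$. Theorem~\ref{thm:conv} then gives $X_k\to A^{1/2}$.

\section{Conclusion}

The recursion for the best approximants of $\sqrt z$ comes from the fact that optimality is equivalent to the condition \eqref{crit} on degrees and preimages. Proving this equivalence takes only the factorization of a rational function, compactness of a cube, and a sign count. The same condition reduces the error bound for matrices to an estimate in degree one. We have not addressed the explicit coefficients of the approximants or the stability of the iterations in floating point arithmetic; for both we refer to \cite{gawlik}.

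\end{document}
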